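\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dd}{\mathsf{d}}

\begin{document}

\title{\bf A converse to the law of large numbers\\ for nearest neighbor distances}
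\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a sample of size $n$ from an atomless distribution on $\R^d$, and at each
sample point form the ratio of the distances to the $j$th and $(j+1)$st nearest
neighbors. For a density on an $m$-dimensional manifold, the $jm$th powers of
these ratios have empirical first and second moments tending to $1/2$ and $1/3$.
We prove a converse. If for some real $m>0$ these two laws of large numbers hold
with errors $\eps_n$ such that $\sum \eps_n/n<\infty$, then $m$ is an integer and
the distribution has a density on a countable union of $m$-dimensional $C^1$
manifolds. No moment, density or doubling condition is assumed. For integers
$m<d$ the summability condition is sharp; in particular, errors of order
$1/\log n$ do not suffice.
\end{abstract}

\section{Introduction}

Distances between nearest neighbors in a random sample are widely used to
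estimate the entropy \cite{DG,LPS} and the dimension \cite{Fa,LB,OBRS} of the
sampled distribution. These methods rest on laws of large numbers. Penrose and
Yukich \cite{PY} gave conditions on a density on $\R^d$ under which sums of powers
of nearest neighbor distances obey such a law, and in \cite{PYm} they treated
densities on submanifolds. They also observed \cite[Remark (vii)]{PY} that without
a density, as for the Cantor distribution, even the normalization can change its
character. Here we ask the reverse question: if the law of large numbers holds,
must there be a density?

Fix $d,j\in\N$ and a real number $m>0$. Throughout, $\mu$ is a Borel probability
measure on $\R^d$ without atoms, $X_1,X_2,\ldots$ are independent with law $\mu$,
and $\X_n:=\{X_1,\ldots,X_n\}$. Write $D_j(x,\X_n)$ for the $j$th smallest of the
distances from $x\in\X_n$ to the other sample points. Taking ratios removes the
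need for a normalization, so for $n\geq j+2$ we put
$$
T_{n,\alpha}:=\frac1n\sum_{i=1}^n
\left(\frac{D_j(X_i,\X_n)}{D_{j+1}(X_i,\X_n)}\right)^{\alpha jm},
\qquad \alpha=1,2.
$$
In a homogeneous Poisson process on $\R^m$ the variable $(D_j/D_{j+1})^{jm}$ is
uniform on $[0,1]$. The law of large numbers in dimension $m$ therefore reads
\begin{equation}\label{lln}
T_{n,1}\to \tfrac12,\qquad T_{n,2}\to\tfrac13 \qquad\text{almost surely.}
\end{equation}

For integer $m$, the measure $\mu$ is called {\em $m$-rectifiable} if it is
carried by a countable union of $m$-dimensional $C^1$ submanifolds and is
absolutely continuous with respect to Hausdorff measure $\cH^m$. For $m=d$ this
just means that $\mu$ has a Lebesgue density. Every $m$-rectifiable $\mu$
satisfies \eqref{lln}. We show that \eqref{lln}, with a logarithmic rate, implies
that $\mu$ is $m$-rectifiable, and for $m<d$ we determine the rate that is needed.
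So the existence of a density on manifolds, which is usually the hypothesis of a
limit theorem, can be deduced from the behavior of two sample averages.

\section{Results}

We say that $\mu$ satisfies {\em condition} (H) if, with positive probability,
\begin{equation}\tag{H}
\sup_N\left|\sum_{n=j+2}^N\frac1n\Big(T_{n,\alpha}-\frac1{1+\alpha}\Big)\right|
<\infty\qquad\text{for }\alpha=1\text{ and }\alpha=2.
\end{equation}
By Lemma \ref{conc} below, this event has probability zero or one, and one may
equally well replace $T_{n,\alpha}$ by its mean. Our main result is the following.

\begin{theo}\label{main}
Let $m>0$ be real and let $\mu$ be an atomless probability measure on $\R^d$
satisfying {\rm (H)}. Then $m\in\{1,\ldots,d\}$ and $\mu$ is $m$-rectifiable. In
particular this is so if \eqref{lln} holds with errors $O(\eps_n)$, where
$\eps_n\geq0$ and $\sum_n\eps_n/n<\infty$.
\end{theo}

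Thus two laws of large numbers, with a rate, imply the usual ones for all bounded
continuous weight functions. Let $\omega_m$ be the volume of the unit ball of
$\R^m$, and let $\Gamma_j$ be a sum of $j$ independent standard exponential
variables.

\begin{coro}\label{cor}
Under {\rm (H)}, the limit $f(x):=\lim_{r\to0}\mu(B(x,r))/(\omega_mr^m)$ exists in
$(0,\infty)$ for $\mu$-almost every $x$, and for every bounded continuous
$\phi:[0,\infty)\to\R$, almost surely
$$
\frac1n\sum_{i=1}^n\phi\big(n^{1/m}D_j(X_i,\X_n)\big)\to
\int\E\phi\Big(\big(\Gamma_j/(\omega_mf(x))\big)^{1/m}\Big)\,d\mu(x).
$$
\end{coro}

The next two results show that neither the conclusion of Theorem \ref{main} nor
the rate can be improved.

\begin{theo}\label{conv}
Let $m\in\{1,\ldots,d\}$.

{\rm (i)} If $g:[0,1]^m\to\R^{d-m}$ has Lipschitz constant at most $1/2$ and $Z$
is uniform on $[0,1]^m$, then the law of $(Z,g(Z))$ satisfies {\rm (H)}.

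{\rm (ii)} A probability measure on $\R^d$ is $m$-rectifiable if and only if it is
absolutely continuous with respect to a countable sum of atomless probability
measures, each satisfying {\rm (H)}.
\end{theo}

\begin{theo}\label{sharp}
Let $m\in\{1,\ldots,d-1\}$, and let $\eps_n$ decrease to zero with
$\sum_n\eps_n/n=\infty$. There is a compactly supported $\mu$ which vanishes on
every set of finite $\cH^m$ measure, and for which \eqref{lln} holds with errors
$O(\eps_n+n^{-1/(3d)})$.
\end{theo}

Our last result, obtained on the way to Theorem \ref{main}, says what remains true
without a rate.

\begin{theo}\label{gap}
If $m\notin\{1,\ldots,d\}$, there is $c=c(d,j,m)>0$ such that for every atomless
$\mu$, almost surely
$$
\liminf_{N\to\infty}\frac1{\log N}\sum_{n=j+2}^N\frac{1-8T_{n,1}+9T_{n,2}}n\geq c.
$$
In particular, \eqref{lln} can hold only if $m\in\{1,\ldots,d\}$.
\end{theo}

{\em Remarks.}

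(i) {\em Dimension estimation.} For $j=1$, uniformity of $(D_1/D_2)^m$ is the
Pareto law which the TwoNN method of Facco et al.\ \cite{Fa} fits to data.
Consistency of dimension estimators built on distance ratios is proved in
\cite{PYm,OBRS} under the assumption of a density on a manifold. Both errors in
\eqref{lln} are at most the Kolmogorov distance between the empirical law of
$D_2/D_1$ and the Pareto law of index $m$. So a fit of order $(\log n)^{-1-\eta}$,
$\eta>0$, forces rectifiability, while for integers $m<d$ a fit of order
$(\log n)^{-1}$ does not. These are asymptotic statements, and they do not give a
test at a fixed sample size.

(ii) {\em Comparison with density criteria.} The closest earlier results belong to
geometric measure theory. If $r^{-m}\mu(B(x,r))$ has a positive finite limit
almost everywhere, then $m$ is an integer (Marstrand \cite{Mar}) and $\mu$ is
rectifiable (Preiss \cite{Pr}). Versions which use a square function of the
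increments of $r^{-m}\mu(B(x,r))$ are due to Chousionis, Garnett, Le and Tolsa
\cite{CGLT} for Ahlfors regular measures, to Tolsa and Toro \cite{TT} for measures
with positive lower and finite upper density (see also \cite{Le}), and to Tolsa
\cite{To2} for $m=1$ under an upper density assumption. All of these make an
assumption at almost every point. Condition (H) concerns only signed averages over
all points, and it includes no assumption on densities.

(iii) {\em Method.} The difficulty is that errors at different points might
cancel. A sum of squares identity, \eqref{sos} below, shows that
$1-8T_{n,1}+9T_{n,2}$ controls a square function. This is not yet enough: in the
example of Theorem \ref{sharp} with $\eps_n=1/\log n$, the increments of
$\log(r^{-m}\mu(B(x,r)))$ over dyadic scales are square summable, but they add up
to $-\infty$. We must exclude that such a drift is balanced, on average, by an
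upward drift elsewhere. Lemma \ref{local} does this. It shows that, up to
controlled errors, departures from flatness move the density only downwards.

(iv) {\em Borrowed tools.} We use the theorems of Marstrand and Preiss on uniform
measures, and the rectifiability criterion of Azzam, Tolsa and Toro \cite{ATT}.
The propagation of flatness to smaller scales in Lemma \ref{flat} follows
\cite{PTT,To1}. The Fourier estimate in Lemma \ref{local} is the $L^2$ case of
Dorronsoro's inequality \cite{Do}. The curve in Theorem \ref{sharp} is the familiar
snowflake with decreasing angles; see the introduction of \cite{ATT}.

(v) {\em Theorem \ref{conv}.} We do not assert that every rectifiable measure
itself satisfies (H).

\section{Proofs}

Balls are closed, $B_\rho:=B(0,\rho)$, and $F(x,r):=\mu(B(x,r))$. Constants $c,C$
are positive, may vary between occurrences, and depend only on $d,j,m$ and on any
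parameters shown as subscripts. We prove Theorem \ref{gap} first, then Theorem
\ref{main}, and then the remaining results.

\begin{lemm}\label{conc}
Almost surely $T_{n,\alpha}-\E T_{n,\alpha}=O(n^{-1/3})$. The same holds for the
averages in Corollary \ref{cor}.
\end{lemm}

\begin{proof}
A sample point $y$ can influence $D_j$ or $D_{j+1}$ at another sample point $x$
only if $B(x,|x-y|)$ contains at most $j$ sample points besides $x$ and $y$. A cone
with apex $y$ and angular diameter $\pi/3$ contains at most $j+1$ such points $x$,
since the ball belonging to the farthest one contains the others. Hence moving one
point changes each average by $O(1/n)$. Apply the bounded differences inequality
\cite{Mc} and the Borel--Cantelli lemma.
\end{proof}

For $x\in\supp\mu$ and $0<v<1$ let $R(v)=R(x,v):=\inf\{r:F(x,r)\geq v\}$. This is
positive and nondecreasing in $v$, with $R(0+)=0$. We often suppress $x$. Define
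$$
A_\alpha(v):=\int_0^v\Big(\frac{R(w)}{R(v)}\Big)^{\alpha jm}\,
\frac{jw^{j-1}}{v^j}\,dw\in(0,1),\qquad a(v):=A_1(v)-\tfrac12 .
$$
Given $X_1=x$, the distances from $x$ to $N$ further points are distributed as the
images under $R$ of $N$ independent uniform variables. The $(j+1)$st smallest of
these variables has density $\varrho_N(v):=N\binom{N-1}{j}v^j(1-v)^{N-1-j}$. Given
that it equals $v$, the $j$th smallest has density $jw^{j-1}/v^j$ on $(0,v)$. Thus
\begin{equation}\label{mean}
\E T_{N+1,\alpha}=\int\!\!\int_0^1A_\alpha(x,v)\varrho_N(v)\,dv\,d\mu(x).
\end{equation}
Let $\Theta_N(v)$ be the probability that a binomial $(N,v)$ variable exceeds $j$;
it increases from $0$ to $1$ on $[0,1]$. The negative binomial formula and the
binomial series give, for $0<p\leq1$,
\begin{equation}\label{kernels}
\sum_{k=j+1}^N\frac{\varrho_k(v)}k=\frac{\Theta_N(v)}v,\qquad
\sum_{k=j+1}^\infty\frac{\varrho_k(v)}k\prod_{l=j+1}^{k-1}\Big(1-\frac pl\Big)=v^{p-1}.
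\end{equation}
Put $W:=A_1^2/A_2\in(0,1]$ and $\zeta:=A_1/A_2\geq1$, and for $0\le p\le 1$ set
$$
\Phi:=\big(1-\tfrac43W\big)^2+\frac{W(2\zeta-3)^2(4\zeta^2+4\zeta+9)}{9\zeta^2},
\qquad
\Sigma_p:=1+\int\!\!\int_0^1a^2\,v^{p-1}dv\,d\mu .
$$

\begin{lemm}\label{ident}
We have $a^2\leq3\Phi$, and for all $N>j$,
\begin{equation}\label{sum}
\left|\sum_{n=j+2}^{N+1}\frac{\E[1-8T_{n,1}+9T_{n,2}]}{n-1}
-\int\!\!\int_0^1\Phi\,\Theta_N\,\frac{dv}v\,d\mu\right|\leq1 .
\end{equation}
If {\rm (H)} holds, then
\begin{equation}\label{two}
\Sigma_0<\infty\qquad\text{and}\qquad
\sup_{0<p\leq1}\left|\int\!\!\int_0^1a\,v^{p-1}dv\,d\mu\right|<\infty .
\end{equation}
\end{lemm}

\begin{proof}
The function $I_\alpha:=A_\alpha R^{\alpha jm}$ is positive and locally Lipschitz
on $(0,1)$, and almost everywhere
\begin{equation}\label{ode}
v\,(\log I_\alpha)'=j\,(1/A_\alpha-1).
\end{equation}
Since $W=I_1^2/I_2$, $A_1=W/\zeta$ and $A_2=W/\zeta^2$, we get
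$vW'=j(2\zeta-\zeta^2-W)$. Together with the factorization
$16\zeta^4-32\zeta^3+24\zeta^2-72\zeta+81=(2\zeta-3)^2(4\zeta^2+4\zeta+9)$, this
gives
\begin{equation}\label{sos}
1-8A_1+9A_2=\Phi+\frac8{9j}\,v\,(W^2)' .
\end{equation}
By integration by parts, the integral of $(W^2)'\Theta_N$ over any compact
subinterval of $(0,1)$ lies in $[-1,1]$. So \eqref{sum} follows from \eqref{mean},
\eqref{kernels} and \eqref{sos}.

If $W<1/2$, then $\Phi\geq1/9$, while $a^2\leq1/4$. If $W\geq1/2$, then
$\Phi\geq\frac{16}9(W-\frac34)^2+\frac29(2\zeta-3)^2$, while
$\zeta a=(W-\frac34)-\frac14(2\zeta-3)$. In both cases $a^2\leq3\Phi$.

Assume (H). By Lemma \ref{conc} it holds for the means, and the weight $1/n$ may be
replaced by $1/(n-1)$. Since
$1-8T_{n,1}+9T_{n,2}=9(T_{n,2}-\frac13)-8(T_{n,1}-\frac12)$, letting $N\to\infty$
in \eqref{sum} gives $\Sigma_0<\infty$. The second part of \eqref{two} follows from
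\eqref{mean} and \eqref{kernels} by summation by parts, because the products in
\eqref{kernels} lie in $[0,1]$ and decrease with $k$.
\end{proof}

We now pass from the mass $v$ to the radius $r$. Fix a smooth function $\ph$ on
$[0,\infty)$ which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, with $\ph'<0$
in between. We identify a function on $[0,\infty)$ with the corresponding radial
function on $\R^d$. Put $\ph_\rho(y):=\rho^{-m}\ph(y/\rho)$ and
$c_\ph:=\int_0^1\ph(u^{1/m})\,du$. For $x\in\supp\mu$ and $r>0$ define
$$
M(x,r):=\int\ph\Big(\frac{y-x}r\Big)d\mu(y),\qquad
\mu_{x,r}(\cdot):=\frac{\mu(x+r\,\cdot)}{M(x,r)} .
$$
The blow-ups $\nu_{x,r}$ of other Radon measures $\nu$ are defined in the same way.
On $\supp\mu\times(0,\infty)$ we use the measures
$$
d\Pi_p:=M(x,r)^p\,d\mu(x)\,\frac{dr}r\quad(0\leq p\leq1),\qquad\Pi:=\Pi_0 .
$$
They increase to $\Pi$ as $p\downarrow0$. Define $\kappa$ by
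$(\kappa/2-20)^m=3\cdot21^m$, and let
$$
\cA:=\{(x,r):M(x,\kappa r)\geq2M(x,r)\}.
$$
For fixed $x$ and $t$, the radii $r$ with $(x,r)\in\cA$ and $t\leq M(x,r)<2t$ lie
within a factor $\kappa$ of one another. In particular $\Pi_p(\cA)<\infty$ for
$p>0$. Also, by inclusion of balls,
\begin{equation}\label{near}
F\big(x,(\tfrac\kappa2-20)r\big)\geq2F(x,21r)\ \Longrightarrow\
(y,r)\in\cA\ \text{ for all }y\in\supp\mu\cap B(x,20r).
\end{equation}

Let $\bar R:=(2A_1)^{1/(jm)}R$. By \eqref{ode}, this function is locally Lipschitz
and strictly increasing, with
\begin{equation}\label{Rbar}
m\,v\,(\log\bar R)'=1/A_1-1 .
\end{equation}
Set $a(v):=1$ for $v\geq1$, and $q_L(v):=\int_{v/L}^{Lv}a(w)^2\,dw/w$. Call
$v\in(0,1)$ {\em $L$-good} for $x$ if $q_L(v)\leq1/L$. Let $\cR_L$ be the set of
pairs $(x,\bar R(x,v))$ with $v$ $L$-good for $x$.

Monotonicity of $R$ gives $A_1(v')\leq A_1(v)+j\log(v'/v)$ for $v<v'<1$. So if $a$
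is small in $L^2(dv/v)$ on an interval, then it is uniformly small away from the
ends. With \eqref{Rbar}, this shows that as $L\to\infty$,
\begin{equation}\label{good}
a(uv)\to0,\quad\frac{R(uv)}{\bar R(v)}\to u^{1/m},\quad
\frac{F(x,\rho\bar R(v))}v\to\rho^m,\quad
\frac{M(x,\rho\bar R(v))}v\to c_\ph\rho^m .
\end{equation}
The convergence is uniform in $\mu$, $x$ and $L$-good $v$, and locally uniform in
$u,\rho\in(0,\infty)$.

Let $\cU$ be the set of Radon measures $\nu$ on $\R^d$ with $0\in\supp\nu$ and
$\nu(B(y,\rho))=\rho^m/c_\ph$ for all $y\in\supp\nu$ and $\rho>0$. It is compact in
the vague topology, for which we fix a metric $\dd$. Marstrand's theorem \cite{Mar}
says that $\cU$ is empty unless $m\in\{1,\ldots,d\}$. Put
$H_\eps:=\{(x,r):\dd(\mu_{x,r},\cU)<\eps\}$, which is empty if $\cU$ is. The
hypothesis of \eqref{near} holds on $\cR_L$ for large $L$ and on $H_\eps$ for small
$\eps$.

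\begin{lemm}\label{unif}
For all large $L$, all $\eps>0$ and all $p\in[0,1]$,
$$
\Pi_p(\cA\setminus\cR_L)\leq C_L\Sigma_p,\qquad
\Pi_p(\cA\setminus H_\eps)\leq C_\eps\Sigma_p .
$$
\end{lemm}

\begin{proof}
Suppose that $t$ is $L'$-good and $t\leq M(x,r)<2t$. If $L'$ is large, then
\eqref{good} and the continuity of $\bar R$ give $r=\bar R(v)$ with
$c\leq v/t\leq C$. If $L'$ is large in terms of $L$, this $v$ is $L$-good. Hence
$$
\Pi_p(\cA\setminus\cR_L)\leq\log\kappa\int\sum_{i\geq1}2^{(1-i)p}\,
L'q_{L'}(2^{-i})\,d\mu\leq C_L\Sigma_p .
$$

Given $l\geq10$, use \eqref{good} to choose $L$ so that every $(x,r)\in\cR_L$
satisfies
\begin{equation}\label{power}
\left|\frac{c_\ph F(x,\rho r)}{\rho^mM(x,r)}-1\right|\leq\frac1l,\qquad
\frac1{4l^2}\leq\rho\leq4\kappa l .
\end{equation}
For such a pair and $y\in\supp\mu\cap B(x,lr)$ we have $(y,4lr)\in\cA$, by
\eqref{near}, and $1\leq M(y,4lr)/M(x,r)\leq C_l$. Let
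$$
b(x,r):=\mu\{y\in B(x,lr):(y,4lr)\notin\cR_L\}/M(x,r).
$$
Since $F(y,lr)\leq M(y,4lr)$, Fubini's theorem gives
$\int_{\cR_L}b\,d\Pi_p\leq C_l\,\Pi_p(\cA\setminus\cR_L)\leq C_l\Sigma_p$. By
Markov's inequality it suffices to show that
$\cR_L\cap\{b\leq1/l\}\subset H_\eps$ for some $l$ independent of $\mu$.

If not, take counterexamples $(\mu,x,r)$ with $l\to\infty$. By \eqref{power}, along
a subsequence $\mu_{x,r}$ tends to a measure $\nu$ with $\nu(B_\rho)=\rho^m/c_\ph$
for all $\rho$. Let $z\in\supp\nu$. Since $b\to0$, there are points $y$ with
$(y-x)/r\to z$ and $(y,4lr)\in\cR_L$. Applying \eqref{power} to these pairs gives
$\nu(B(z,\rho))=c_z\rho^m$ for all $\rho$, and letting $\rho\to\infty$ gives
$c_z=1/c_\ph$. So $\nu\in\cU$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Here $H_\eps$ is empty, so $\Pi_p(\cA)\leq C\Sigma_p$. Fix a large $L$, so that
$\cR_L\subset\cA$. Substitute $r=\bar R(v)$ and use \eqref{Rbar} and \eqref{good}
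to get, for $0<p\leq1$,
$$
\Pi_p(\cR_L)\geq c\int\!\!\int_0^1\big(1-Lq_L(v)\big)v^{p-1}dv\,d\mu
\geq c/p-C\Sigma_p .
$$
Hence $\Sigma_p\geq c_1/p$ for a constant $c_1\in(0,1)$. For large $N$, put
$v_0:=N^{-1/2}$ and choose $p$ so that $v_0^p=c_1/2$. Then
$$
\int\!\!\int_{v_0}^1a^2\,\frac{dv}v\,d\mu\geq\Sigma_p-1-\frac{v_0^p}p
\geq c\log N-1 .
$$
Since $\Theta_N\geq1/2$ on $[v_0,1]$ for large $N$, Lemmas \ref{conc} and
\ref{ident} complete the proof.
\end{proof}

By Theorem \ref{gap}, condition (H) forces $m\in\{1,\ldots,d\}$, which we assume
from now on. For an $m$-dimensional linear subspace $V$, let $\sigma_V$ be the
multiple of $\cH^m|_V$ with $\int\ph\,d\sigma_V=1$. Let $\cF\subset\cU$ be the set
of these flat measures, and put
$G_\delta:=\{(x,r):\dd(\mu_{x,r},\cF)<\delta\}$. We use the following results of
Preiss \cite{Pr}; see also \cite{DL} and \cite[Section 2.3]{To1}.

\smallskip
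(P1) If $\nu\in\cU$, then $\nu$ is rectifiable, and so
$\dd(\nu_{y,\rho},\cF)\to0$ as $\rho\to0$ for $\nu$-almost every $y$.

(P2) If $\nu\in\cU$, then $\nu_{0,\rho}$ has a limit in $\cU$ as $\rho\to\infty$.
There is $\delta_0=\delta_0(d,m)>0$ such that $\nu\in\cF$ whenever this limit is
within distance $\delta_0$ of $\cF$.
\smallskip

We also need an elementary fact.

\smallskip
(C) Suppose that $\mu_{x_n,r_n}\to\nu\in\cU$, $y_n\in\supp\mu$ and
$(y_n-x_n)/r_n\to z$. If $z\in\supp\nu$, then $\mu_{y_n,\rho r_n}\to\nu_{z,\rho}$
and $M(y_n,\rho r_n)/M(x_n,r_n)\to\rho^m$, locally uniformly in $\rho>0$. If
$\dd(\mu_{y_n,r_n},\cU)\to0$, then $z\in\supp\nu$.
\smallskip

The first assertion follows from the definitions. The second holds because, for
each $\eta>0$, the ratio $F(y_n,\eta r_n)/F(y_n,(|z|+2)r_n)$ has a positive limit,
and its denominator is eventually at least $M(x_n,r_n)$.

Finally, for $l>0$ define an averaging operator by
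$$
\cP_lf(x,r):=\int f(y,r)\,\frac{\ph((y-x)/(lr))}{M(y,lr)}\,d\mu(y).
$$
By Fubini's theorem, $\int\cP_lf\,d\Pi=\int f\,d\Pi$. Covering $B(x,lr)$ by a
bounded number of sets of diameter at most $lr/2$ shows that $\cP_l1\leq C$.

\begin{lemm}\label{flat}
Under {\rm (H)}, $\Pi(\cA\setminus G_\delta)<\infty$ for every $\delta>0$.
\end{lemm}

\begin{proof}
We may assume that $\delta\leq\delta_0$. By (P2) and compactness, for each $\eta>0$
there is $J(\eta)$ such that for $\nu\in\cU$,
\begin{equation}\label{prop}
\dd(\nu_{0,4^i},\cF)\leq\delta\ \text{ for }1\leq i\leq J(\eta)
\quad\Longrightarrow\quad\dd(\nu,\cF)<\eta .
\end{equation}
By induction, if $\dd(\nu_{y,\rho},\cF)\leq\delta$ for $J(\delta)$ consecutive
powers $\rho$ of $4$, then $\dd(\nu_{y,\rho},\cF)<\delta$ for all smaller powers.
Put
$$
Z_k(\nu):=\{y\in\supp\nu\cap B_1:\dd(\nu_{y,4^{-k}},\cF)\geq\delta\},\qquad k\geq0.
$$
Choose $\eta$ so small that, for $\nu\in\cU$, the bound $\dd(\nu,\cF)<\eta$ implies
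$\dd(\nu_{y,4^i},\cF)\leq\delta$ for all $y\in\supp\nu\cap B_1$ and
$1\leq i\leq J(\delta)$. Let $J:=J(\eta)$. Then the hypothesis of \eqref{prop}
implies that every $Z_k(\nu)$ is empty.

For any $\nu\in\cU$, the sets $Z_{k+1}(\nu)\cup\cdots\cup Z_{k+J(\delta)}(\nu)$
decrease with $k$. Their $\nu$-measure is upper semicontinuous in $\nu$, and it
tends to zero by (P1). By Dini's theorem there is $K$ with $\nu(Z_K(\nu))<1/(2J)$
for all $\nu\in\cU$.

Let $Z:=\{(y,r)\in H_\eps:(y,4^{-K}r)\notin G_\delta\}$. We claim that for small
$\eps$,
\begin{equation}\label{rec}
\cP_1\one_Z(x,r)\leq\frac1{2J}\sum_{i=1}^J\one\{(x,4^ir)\notin G_\delta\},
\qquad(x,r)\in H_\eps .
\end{equation}
Otherwise there are counterexamples with $\eps\to0$ and $\mu_{x,r}\to\nu\in\cU$.
Consider the points $y\in B(x,r)$ with $(y,r)\in Z$. By (C), they satisfy
$M(y,r)/M(x,r)\to1$ uniformly, and all limit points of $(y-x)/r$ lie in $Z_K(\nu)$.
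So the left side of \eqref{rec} is eventually less than $1/(2J)$, and the right
side must be zero. Then $\nu$ satisfies the hypothesis of \eqref{prop}, so
$Z_K(\nu)$ is empty. Hence the left side is eventually zero, a contradiction.

Fix $\eps$ so small that \eqref{rec} holds, that \eqref{near} applies on $H_\eps$,
and that $(x,4^ir)\in\cA$ for $(x,r)\in H_\eps$ and $1\le i\leq J$. For small
$\eps'$, $(y,4^{-K}r)\in H_{\eps'}$ implies $(y,r)\in H_\eps$. Put
$f(y,r):=\one_Z(y,r)M(y,4^{-K}r)^p$. Then Lemma \ref{unif} and \eqref{two} give
$$
\Pi_p(\cA\setminus G_\delta)\leq C_{\delta,\mu}+\int f\,d\Pi
=C_{\delta,\mu}+\int\cP_1f\,d\Pi .
$$
The function $\cP_1f$ is bounded by $C$ and vanishes outside $\cA$. So the
complement of $H_\eps$ contributes at most $C_{\delta,\mu}$ to the last integral.
On $H_\eps$ we use \eqref{rec}, together with $M(y,4^{-K}r)\leq M(x,4^ir)$ for
$|y-x|\leq r$ and $i\geq1$. This yields
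$\Pi_p(\cA\setminus G_\delta)\leq C_{\delta,\mu}+\frac12\Pi_p(\cA\setminus G_\delta)$.
For $p>0$ the last term is finite. Subtract it and let $p\downarrow0$.
\end{proof}

For a radial function $\psi$, write $\Delta_\psi(x,r):=\int\psi\,d\mu_{x,r}$.

\begin{lemm}\label{drift}
Assume {\rm (H)}. Let $\psi$ be smooth, radial, compactly supported and constant
near $0$, with $\int_0^\infty\psi(u^{1/m})\,du=0$. Suppose that $G\subset\cA$,
$\Pi(\cA\setminus G)<\infty$, and $\Delta_\psi$ is bounded on $G$. Then
$$
\int_G\Delta_\psi^2\,d\Pi<\infty,\qquad
\sup_{0<p\leq1}\left|\int_G\Delta_\psi\,d\Pi_p\right|<\infty .
$$
\end{lemm}

\begin{proof}
For large $L$, the function $\Delta_\psi$ is bounded on $\cR_L$, and by Lemma
\ref{unif} the sets $\cR_L$ and $G$ differ by a set of finite $\Pi$-measure. So we
may take $G=\cR_L$. Implied constants may depend on $\psi$ and $L$.

Put $\Psi(t):=\psi(e^{t/m})$, and choose $\Lambda>e$ so that $\Psi'(t)=0$ for
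$|t|\geq\log\Lambda-1$. Let $v$ be $L$-good and $r=\bar R(v)$. Then
$$
M(x,r)\Delta_\psi(x,r)=v\int_0^{1/v}\Psi\big(\log u+\xi(u)\big)\,du,\qquad
\xi(u):=m\log\frac{R(uv)}{\bar R(v)}-\log u .
$$
For $L$ large and $1/\Lambda\leq u\leq\Lambda$ we have $|\xi(u)|\leq1$, and by
\eqref{Rbar},
\begin{align*}
\xi(u)&=-\frac1j\log\big(1+2a(uv)\big)+\int_1^u\Big(\frac1{A_1(wv)}-2\Big)\frac{dw}w\\
&=-\frac2j\,a(uv)-4\int_1^ua(wv)\,\frac{dw}w+O\big(a(uv)^2+q_L(v)\big).
\end{align*}
For other $u$, monotonicity of $R$ gives $\Psi(\log u+\xi(u))=\Psi(\log u)$. As
$\int_0^\infty\Psi(\log u)\,du=0$, Taylor's formula gives
$$
M(x,r)\Delta_\psi(x,r)=v\left(\int k(u)a(uv)\,du+O(q_L(v))\right),
$$
where $k$ is a fixed bounded function supported in $[1/\Lambda,\Lambda]$. The same
expansion for $\ph$ gives $M(x,r)=c_\ph v(1+O(q_L(v)^{1/2}))$. Moreover
$dr/r=m^{-1}(1+O(|a(v)|))\,dv/v$. Thus $\Delta_\psi^2=O(q_L(v))$, and the first
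assertion follows from $\Sigma_0<\infty$.

We also obtain, uniformly in $p$,
$$
\int_{\cR_L}\Delta_\psi\,d\Pi_p=\frac{c_\ph^p}m\int\!\!\int_0^1
\left(\int k(u)a(uv)\,du+O\big(q_L(v)+a(v)^2\big)\right)v^{p-1}dv\,d\mu .
$$
Here the values of $v$ which are not $L$-good have been included; this is covered
by the error term, since $q_L(v)>1/L$ for them. The error term contributes
$O(\Sigma_0)$. The main term is bounded by \eqref{two}, because
$\int_0^1a(uv)v^{p-1}dv=u^{-p}\int_0^ua(v)v^{p-1}dv$.
\end{proof}

For a signed measure $\lambda$, let $\|\lambda\|_*$ be the supremum of
$|\int f\,d\lambda|$ over $1$-Lipschitz functions $f$ vanishing outside $B_{10}$.
For a Radon measure $\lambda$ put
$$
E(\lambda,V)^2:=\|\lambda-\sigma_V\|_*^2+\int_{B_{10}}\dist(y,V)^2\,d\lambda(y),
\qquad E(\lambda):=\min_VE(\lambda,V).
$$
If $\int\ph\,d\lambda=1$, then testing with $\ph$ shows that
\begin{equation}\label{anyc}
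\|\lambda-\sigma_V\|_*\leq C\|\lambda-t\sigma_V\|_*\qquad\text{for every }t\geq0 .
\end{equation}

Given $s\in(0,1/20)$, put $\psi:=\ph_s-\ph_1$ and $\chi(y):=\ph(y/4)$. Let
$\tilde\psi$ be the radial function on $\R^d$ whose restriction to $V$ is
$\int\psi(z)\chi(\cdot-z)\,d\sigma_V(z)$. It does not depend on $V$, it vanishes on
$B_1$ and outside $B_5$, and its gradient is bounded independently of $s$. Both
$\psi$ and $\tilde\psi$ are kernels of the kind allowed in Lemma \ref{drift}.

The next lemma is deterministic. The quantity $\cT$ in it compares two successive
averagings with a single averaging by the convolved kernel, and it is zero for flat
measures. The constants $c$ and $C$ do not depend on $s$.

\begin{lemm}\label{local}
For each $s\in(0,1/20)$ the following holds for all sufficiently small $\tau>0$.
Let $\lambda$ be a finite measure carried by $\{y\in B_{10}:\dist(y,V)\leq\tau\}$,
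with $\eps:=E(\lambda,V)\leq\tau$. Put
$$
\cT:=\int\tilde\psi\,d\lambda-\int\chi\,(\psi*\lambda)\,d\lambda,\qquad
Q:=\int_{B_6}(\psi*\lambda)^2\,d\lambda .
$$
Then
$$
c\int_s^{1/20}\!\!\int_{B_1}E(\lambda_{x,\rho})^2\,d\lambda(x)\,\frac{d\rho}\rho
\leq\cT+C\eps^2+C\int_{B_2}E(\lambda_{x,s})^2\,d\lambda(x)+C_sQ .
$$
\end{lemm}

\begin{proof}
Let $\pi$ be the orthogonal projection on $V$, let $y^\perp:=y-\pi y$, and let
$\nu$ be the image of $\lambda$ under $\pi$. Points $x,x',y$ lie in $\supp\lambda$,
and $z,z',w$ lie in $V$. We write $dz$ for $\sigma_V$, and use this measure for
convolutions and norms of functions on $V$. Testing with $g(\pi y)\ph(y^\perp)$
gives
\begin{equation}\label{test}
\left|\int g\,d\nu-\int g\,dz\right|\leq C\eps\Lip(g)\qquad
\text{if $g$ vanishes outside }V\cap B_9 .
\end{equation}
So for $\rho\leq1$ the function $\nu_\rho:=\ph_\rho*\nu$ on $V$ satisfies
$\|\nu_\rho-1\|_{C^2(B_8)}\leq C\rho^{-m-3}\eps$. Define
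$$
e_\rho(x):=\nu_\rho(\pi x)-\ph_\rho*\lambda(x)
=\int\big(\ph_\rho(\pi x-\pi y)-\ph_\rho(x-y)\big)\,d\lambda(y).
$$
The integrand is nonnegative, and $\ph(y)$ is a smooth function of $|y|^2$. Hence
\begin{equation}\label{erho}
0\leq e_\rho(x)\leq C\rho^{-m-2}\big(|x^\perp|^2+\eps^2\big),\qquad x\in B_6 .
\end{equation}
For $\tau$ small and $s/20\leq\rho\leq1$, the values of $\nu_\rho$ on $B_8$ and of
$\ph_\rho*\lambda$ on $\supp\lambda\cap B_6$ therefore lie in $[1/2,2]$. In
particular, balls in $V\cap B_4$ of radius $\rho\geq s/20$ have $\nu$-measure
between $c\rho^m$ and $C\rho^m$.

\smallskip
{\em Step 1: the projected density.} Let $u:=\nu_s-\nu_1$. Then
\begin{equation}\label{ueq}
u(\pi x)=\psi*\lambda(x)+e_s(x)-e_1(x).
\end{equation}
By \eqref{erho}, $\int_{B_5}u^2\,d\nu\leq2Q+C_s\tau^2\eps^2$. Also
$\|u\|_{C^2(B_8)}\leq C_s\eps$. Applying \eqref{test} to $u^2$ times a cutoff
function gives $\|u\|_{L^2(B_4)}^2\leq2Q+C_s\tau\eps^2$. Now use the interpolation
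inequality $\|u\|_{C^1}\leq\eta\|u\|_{C^2}+C_\eta\|u\|_{L^2}$ on $V\cap B_4$,
choosing first $\eta$ and then $\tau$ small in terms of $s$. We obtain
\begin{equation}\label{eps1}
\eps_1:=\eps+\|u\|_{C^1(B_4)}\leq3\eps+C_sQ^{1/2},\qquad
|\nabla\nu_s|\leq C\eps_1\ \text{ on }B_4 .
\end{equation}

\smallskip
{\em Step 2: the loss caused by bending.} Let $\cD:=\int\chi e_s\,d\lambda$. Both
$\chi$ and $\tilde\psi$ change by at most $C|x^\perp|^2$ when $x$ is replaced by
$\pi x$. Using this, \eqref{test}, and the identity
$\int\chi u\,dz=\int\tilde\psi\,d\nu$, we find
$$
\left|\int\chi(x)u(\pi x)\,d\lambda(x)-\int\tilde\psi\,d\lambda\right|
\leq C\eps\eps_1 .
$$
By \eqref{erho}, $\int\chi e_1\,d\lambda\leq C\eps^2$. So \eqref{ueq} gives
\begin{equation}\label{DT}
\cD\leq\cT+C\eps_1^2 .
\end{equation}

\smallskip
{\em Step 3: approximating planes.} For $x\in B_1$ and $s\leq\rho\leq1/20$ let
$$
\beta(x,\rho)^2:=\min_S\ \rho^{-m-2}\int_{|\pi y-\pi x|\leq10\rho}
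|y^\perp-x^\perp-S(\pi y-\pi x)|^2\,d\lambda(y),
$$
where $S:V\to V^\perp$ ranges over linear maps of norm at most $1$. We show that
\begin{equation}\label{beta}
\int_s^{1/20}\!\!\int_{B_1}\beta(x,\rho)^2\,d\lambda(x)\,\frac{d\rho}\rho
\leq C(\cD+\eps^2).
\end{equation}

Put $t:=s/20$. If $0.6s\leq|\pi x-\pi y|\leq0.9s$ and $\tau$ is small, then the
integrand defining $e_s(x)$ is at least $cs^{-m-2}|x^\perp-y^\perp|^2$. Let
$x,x'\in B_2$ with $|\pi x-\pi x'|\leq2t$. The condition on $y$ holds for both $x$
and $x'$ when $\pi y$ lies in a ball of radius $t$ centered at distance $3s/4$ from
$\pi x$. Averaging the triangle inequality over these $y$ gives
\begin{equation}\label{haj}
|x^\perp-x'^\perp|^2\leq Cs^2\big(e_s(x)+e_s(x')\big).
\end{equation}
Define $h_0(z):=\nu_t(z)^{-1}\int\ph_t(z-\pi y)\,y^\perp d\lambda(y)$ on
$V\cap B_2$. Since $\chi=1$ on $B_2$, Jensen's inequality and \eqref{haj} give
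\begin{equation}\label{hclose}
\int_{B_{1.8}}s^{-m}\int_{|\pi y-z|\leq t}|y^\perp-h_0(z)|^2\,d\lambda(y)\,dz
\leq Cs^2\cD .
\end{equation}
We have
$\nabla h_0(z)=\nu_t(z)^{-1}\int(y^\perp-h_0(z))\otimes\nabla\ph_t(z-\pi y)\,d\lambda(y)$,
so \eqref{hclose} implies $\int_{B_{1.8}}|\nabla h_0|^2dz\leq C\cD$. Also
$\int_{B_2}|h_0|^2dz\leq C\eps^2$. Multiplying by a cutoff function, we get a smooth
compactly supported $h:V\to V^\perp$ with $h=h_0$ on $B_{1.6}$, $|h|\leq\tau$, and
$\|\nabla h\|_2^2\leq C(\cD+\eps^2)$.

Let $S_\rho(z):=\nabla(\ph_\rho*h)(z)$, whose norm is at most $C\tau/s\leq1$. If
$|z-\pi x|\leq t$ and $|z'-\pi y|\leq t$, then
\begin{align*}
|y^\perp-x^\perp-S_\rho(z)(\pi y-\pi x)|
&\leq|y^\perp-h(z')|+|x^\perp-h(z)|+2t|S_\rho(z)|\\
&\quad+|h(z')-h(z)-S_\rho(z)(z'-z)| .
\end{align*}
Square this and average over $z$ and $z'$ with the probability densities
$\ph_t(z-\pi x)$ and $\ph_t(z'-\pi y)$. Then integrate over $x$ and $y$, using
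\eqref{hclose} and $\nu_t\leq2$. This bounds $\int_{B_1}\beta(x,\rho)^2d\lambda(x)$
by
$$
C\frac{s^2}{\rho^2}\big(\cD+\|\nabla h\|_2^2\big)
+\frac C{\rho^{m+2}}\int_{|w|\leq11\rho}\int|h(z+w)-h(z)-S_\rho(z)w|^2\,dz\,dw .
$$
The last integrand comes from $h$ by the Fourier multiplier
$e^{i\xi\cdot w}-1-i(\xi\cdot w)\hat\ph(\rho\xi)$, whose modulus is at most
$C\min(\rho^2|\xi|^2,1)$. Since
$\int_0^\infty\rho^{-3}\min(\rho^4|\xi|^4,1)\,d\rho=|\xi|^2$, Plancherel's theorem
gives \eqref{beta}.

\smallskip
{\em Step 4: approximating flat measures.} We claim that for $x\in B_1$ and
$s\leq\rho\leq1/20$,
\begin{equation}\label{Ebound}
E(\lambda_{x,\rho})\leq C\beta(x,\rho)+C\rho\eps_1
+\frac{Cs}{\rho^{m+1}}\int_{|\pi y-\pi x|\leq13\rho}E(\lambda_{y,s})\,d\lambda(y).
\end{equation}
Let $S$ attain $\beta(x,\rho)$, and put $\Gamma(z):=z+x^\perp+S(z-\pi x)$. We use
the plane $\Gamma(V)$, which passes through $x$. The distance term in $E^2$ is then
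at most $C\beta(x,\rho)^2$. For the other term, let $f$ be $1$-Lipschitz and vanish
outside $B(x,10\rho)$. Put $g:=f\circ\Gamma$ and $g_1:=g-\ph_s*g$. Then
$$
\left|\int f\,d\lambda-\int g\,d\nu\right|\leq C\rho^{m+1}\beta(x,\rho),\qquad
\int g\,d\nu=\int g\,\nu_s\,dz+\int g_1\,d\nu .
$$
By \eqref{eps1}, $\int g\nu_s\,dz$ is within $C\rho^{m+2}\eps_1$ of
$\nu_s(\pi x)\int g\,dz$. The latter is the integral of $f$ against a fixed
multiple of $\cH^m|_{\Gamma(V)}$. In view of \eqref{anyc}, it remains to bound
$\int g_1\,d\nu$.

The function $g_1$ vanishes outside $B(\pi x,11\rho)$ and satisfies $|g_1|\leq2s$,
$\Lip(g_1)\leq4$ and $\int g_1\,dz=0$. For $z\in B(\pi x,12\rho)$ put
$$
k_z(w):=\ph_s(z-w)\big(g_1(w)-\ph_s*g_1(z)\big).
$$
Then $\int k_z(w)\,dw=0$, $\Lip(k_z)\leq Cs^{-m}$, and
$$
\int g_1\,d\nu=\int_{B(\pi x,12\rho)}\int k_z\,d\nu\,dz
+\int\big(\nu_s(z)-\nu_s(\pi x)\big)\,\ph_s*g_1(z)\,dz .
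$$
The last term is at most $Cs\rho^{m+1}\eps_1$ in absolute value.

Take any $y$ with $|\pi y-z|\leq s$, and let $V'$ attain $E(\lambda_{y,s})$. As
$\tau\to0$, $E(\lambda_{y,s},V)$ tends to zero uniformly, and hence so does
$\|\sigma_{V'}-\sigma_V\|_*$. So for small $\tau$ the plane $V'$ is a graph over
$V$ of slope at most $1$. Consider the function
$\xi\mapsto k_z(\pi\xi)\,\ph((\xi^\perp-y^\perp)/(4s))$ on $\R^d$. It vanishes
outside $B(y,10s)$ and has Lipschitz constant at most $Cs^{-m}$. It agrees with
$k_z\circ\pi$ on $\supp\lambda$ and on $y+V'$, so its integral over $y+V'$ is zero.
Therefore $|\int k_z\,d\nu|\leq Cs\,E(\lambda_{y,s})$. Average this over $y$ with
the weight $\ph_s(z-\pi y)\,d\lambda(y)/\nu_s(z)$ and integrate over $z$. This
proves \eqref{Ebound}.

\smallskip
Finally, square \eqref{Ebound}, apply the Cauchy--Schwarz inequality to its last
term, and integrate. By \eqref{beta}, the double integral in the lemma is at most
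$$
C\left(\cD+\eps_1^2+\int_{B_2}E(\lambda_{y,s})^2\,d\lambda(y)\right).
$$
Now use \eqref{DT} and \eqref{eps1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $G:=G_{\delta_1}$, with $\delta_1=\delta_1(d,m)$ so small that on $G$ we have
$\mu_{x,r}(B_{30})\leq C$ and the hypothesis of \eqref{near} holds. For $p,\rho>0$
put
$$
Y_p:=\int_GE(\mu_{x,r})^2\,d\Pi_p,\qquad
f_\rho(x,r):=\one_G(x,\rho r)\,E(\mu_{x,\rho r})^2\,M(x,\rho r)^p .
$$
Then $f_\rho\leq C$, $Y_p<\infty$, and $\int f_\rho\,d\Pi=Y_p$ for every $\rho$. We
shall bound $Y_p$ uniformly for small $p$.

Fix $s\in(0,1/20)$. For $(x,r)\in G_\delta$, let $V$ attain $E(\mu_{x,r})$. Let
$\lambda$ be the restriction of $\mu_{x,r}$ to the slab
$\{w\in B_{10}:\dist(w,V)\leq\tau\}$, and let $b$ be the $\mu_{x,r}$-measure of the
rest of $B_{10}$. Write points of $\supp\mu$ as $y=x+rw$. By (C), if $\tau$ and
$\delta$ are small, then for $w$ in the slab and $s\leq\rho\leq4$,
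\begin{equation}\label{slab}
(y,\rho r)\in G,\qquad\rho^m/2\leq M(y,\rho r)/M(x,r)\leq2\rho^m .
\end{equation}
Fix such a $\tau$, small enough for Lemma \ref{local}. Then take
$\delta\leq\delta_1$ so small that $\eps:=E(\lambda,V)\leq\tau$ and, by (C) and
\eqref{near}, that $(y,r)\in\cB:=\cA\setminus G_\delta$ whenever $w\in B_{10}$ is
outside the slab. Thus $b\leq C\,\cP_{20}\one_\cB(x,r)$. Put
$$
\Xi:=\one_\cB+\cP_1\one_\cB+\cP_4\one_\cB+\cP_{20}\one_\cB ,
$$
which is $\Pi$-integrable by Lemma \ref{flat}. Let $p$ be so small that
$(s^m/2)^p\geq1/2$.

We now express each term of Lemma \ref{local} through $\mu$. Functions of a pair
are evaluated at $(x,r)\in G_\delta$. For $w\in\supp\lambda\cap B_2$ and
$s\leq\rho\leq1/20$, the measures $\lambda_{w,\rho}$ and $\mu_{y,\rho r}$ differ on
$B_{10}$ by at most $C_sb$ in total variation. So each of $E(\lambda_{w,\rho})^2$
and $E(\mu_{y,\rho r})^2$ is at most twice the other plus $C_sb$. With
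\eqref{slab}, this gives
\begin{gather*}
\cP_1f_\rho\leq CM^p\int_{B_1}E(\lambda_{w,\rho})^2\,d\lambda(w)+C_s\Xi,\\
M^p\eps^2+M^p\int_{B_2}E(\lambda_{w,s})^2\,d\lambda(w)
\leq Cf_1+C\,\cP_{20}f_s+C_s\Xi .
\end{gather*}
For $w\in\supp\lambda\cap B_6$, the value $\psi*\lambda(w)$ is within $C_sb$ of
$\Delta_\psi(y,r)M(y,r)/M(x,r)$. Hence
$$
Q\leq C\,\cP_{20}(\one_G\Delta_\psi^2)+C_s\Xi .
$$
For $w\in\supp\lambda\cap B_4$ and $l\in\{1,4\}$, the ratio $M(y,lr)/M(x,r)$ is
within $C(\eps+b+\dist(w,V))$ of $l^m$. So by the Cauchy--Schwarz inequality,
$$
\left|M^p\int\chi\,(\psi*\lambda)\,d\lambda-4^m\cP_4(\one_G\Delta_\psi M^p)\right|
\leq CM^p(\eps^2+Q)+C_s\Xi .
$$
Lastly, $|\int\tilde\psi\,d\lambda-\Delta_{\tilde\psi}|\leq Cb$. Multiplying the
inequality of Lemma \ref{local} by $M^p\leq1$, we arrive at
\begin{equation}\label{point}
\begin{split}
c\int_s^{1/20}\cP_1f_\rho\,\frac{d\rho}\rho
&\leq\one_G\Delta_{\tilde\psi}M^p-4^m\cP_4(\one_G\Delta_\psi M^p)
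+C(f_1+\cP_{20}f_s)\\
&\quad+C_s\cP_{20}(\one_G\Delta_\psi^2)+C_s\Xi .
\end{split}
\end{equation}
This has been shown on $G_\delta$. After increasing the coefficient of $\Xi$ it
holds on $\cB$, where $\Xi\geq1$ and the other terms are bounded. It holds outside
$\cA$ too, because there the left side and the first two terms on the right vanish,
by \eqref{near}.

Integrate \eqref{point} with respect to $\Pi$. The operators $\cP_l$ preserve
integrals, so Lemmas \ref{flat} and \ref{drift} give
$$
c\log\Big(\frac1{20s}\Big)\,Y_p\leq2CY_p+C_{s,\mu}
$$
for all small $p$. As $c$ and $C$ do not depend on $s$, we may choose $s$ so that
$c\log(1/(20s))\geq2C+1$. Then $Y_p\leq C_{s,\mu}$, and letting $p\downarrow0$
yields
\begin{equation}\label{energy}
\int_GE(\mu_{x,r})^2\,d\Pi<\infty .
\end{equation}

We finish with Theorem I of \cite{ATT}, which is as follows. With $B$ the open ball
of center $x$ and radius $r$, let
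$$
\alpha_\mu(x,r):=\frac1{r\mu(B)}\,\inf_{t\geq0,\,P}\ \sup_f
\left|\int f\,d(\mu-t\cH^m|_P)\right|,
$$
where $P$ ranges over affine $m$-planes and $f$ over $1$-Lipschitz functions
supported in $B$. If $\int_0^1\alpha_\mu(x,r)^2\,dr/r<\infty$ and
$\limsup_{r\to0}F(x,2r)/F(x,r)<\infty$ for $\mu$-almost every $x$, then $\mu$ is
$m$-rectifiable. (Rectifiability is defined there by Lipschitz images of $\R^m$,
which is equivalent to our definition; see \cite[Chapter 15]{Mat}.)

Fix a large $L$. Since $\Sigma_0<\infty$, for almost every $x$ all small $v$ are
$L$-good, and so $(x,r)\in\cR_L\subset\cA$ for all small $r$. The doubling
condition follows from \eqref{good}. Moreover
$\alpha_\mu(x,10r)\leq\min(1,E(\mu_{x,r}))$. So the integral condition follows from
\eqref{energy} and $\Pi(\cA\setminus G)<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{main}, $\mu$ is $m$-rectifiable, so $f(x)$ exists in $(0,\infty)$
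almost everywhere \cite[Chapter 16]{Mat}. At such a point
$R(v)^m\sim v/(\omega_mf(x))$ as $v\to0$. Hence, given $X_1=x$, the pair
$n\omega_mf(x)(D_j^m,D_{j+1}^m)$ at $X_1$ converges in law to the $j$th and
$(j+1)$st arrival times of a unit rate Poisson process. Bounded convergence gives
convergence of the means, and Lemma \ref{conc} gives almost sure convergence. The
same argument proves \eqref{lln} for every $m$-rectifiable $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
For (i), extend $g$ to a compactly supported Lipschitz function on $\R^m$. Implied
constants may depend on $g$. We have $R(v)\asymp v^{1/m}$ uniformly on the support.
So $A_1$ and $A_2$ are bounded away from zero, and
$\Phi=O\big(\sum_\alpha(A_\alpha-\frac1{1+\alpha})^2\big)$.

Let $x=(z,g(z))$, where $z$ is at distance $r_0>0$ from the boundary of the cube.
For a unit vector $e\in\R^m$ put $\delta_t:=(g(z+te)-g(z))/t$. On $(0,r_0]$ the map
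$t\mapsto t(1+|\delta_t|^2)^{1/2}$ has derivative between $1/2$ and $2$. Call its
inverse $t_e$. For $r\leq r_0$, polar coordinates give
$$
F(x,r)=\frac1m\int t_e(r)^m\,de,\qquad
\theta(r):=\frac{F(x,r)}{r^m}=\frac1m\int\big(1+|\delta_{t_e(r)}|^2\big)^{-m/2}de .
$$
In particular $\partial_rF\asymp r^{m-1}$. If $v=F(x,r)$ and $w=F(x,r')$, then
$(r'/r)^m=(w/v)\,\theta(r)/\theta(r')$. Therefore
$$
A_\alpha(v)-\frac1{1+\alpha}
=O\left(\frac1r\int_0^r|\theta(r)-\theta(r')|\,dr'\right).
$$
Apply the Cauchy--Schwarz inequality, and for each $e$ substitute $t=t_e(r)$ and
$ut=t_e(r')$. This gives
$$
\int_0^1\Phi\,\frac{dv}v=O\left(1+|\log r_0|
+\int\!\!\int_0^1\!\!\int_0^\infty|\delta_t-\delta_{ut}|^2\,\frac{dt}t\,du\,de\right),
$$
where the first two terms account for $v>F(x,r_0)$. For real $\xi$,
$$
\int_0^\infty\left|\frac{e^{it\xi}-1}t-\frac{e^{iut\xi}-1}{ut}\right|^2\frac{dt}t
\leq C\xi^2\big(1+\log(1/u)\big).
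$$
Since $\nabla g\in L^2$, Plancherel's theorem now shows that
$\int\!\int_0^1\Phi\,v^{-1}dv\,d\mu<\infty$. So the sums in \eqref{sum} are bounded.

Next, by \eqref{Rbar}, $v\,(\log(\bar R^m/v))'=-4a+O(a^2)$, and $\log(\bar R^m/v)$
is bounded. Thus $\int\!\int_{v_0}^1a\,v^{-1}dv\,d\mu$ is bounded uniformly in
$v_0$. Since $\Theta_N$ is a distribution function on $[0,1]$, the integral
$\int\!\int_0^1a\,\Theta_Nv^{-1}dv\,d\mu$ is bounded uniformly in $N$. By
\eqref{mean}, \eqref{kernels} and Lemma \ref{conc}, this is (H) for $\alpha=1$. The
case $\alpha=2$ follows from the bound on the sums in \eqref{sum}.

For (ii), note that (H) is invariant under similarities of $\R^d$, and that every
$m$-dimensional $C^1$ submanifold is covered by countably many similar copies of
graphs as in (i). The measures in (i) are equivalent to $\cH^m$ on these graphs.
This proves one implication, and Theorem \ref{main} proves the other.
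\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Put $N_i:=64^{di}$ and $\vartheta_i:=\min(c_0,\eps_{N_{i+1}}^{1/2})$, where $c_0$
is a small constant. Then $\vartheta_i$ is nonincreasing, and
$\sum_i\vartheta_i^2=\infty$ by condensation. Let $\gamma_0(t):=(t,0)$ on $[0,1]$.
The polygon $\gamma_k$ has $4^k$ segments of length $\ell_k$ and is parametrized at
constant speed. To obtain $\gamma_{k+1}$, replace each segment by four equal
segments joining the same endpoints, with directions turned by
$0,\vartheta_k,-\vartheta_k,0$. Then
$4\ell_{k+1}/\ell_k=\cos^{-2}(\vartheta_k/2)$, so $4^k\ell_k\to\infty$ and
$\ell_{k+1}\leq\ell_k/3$. Let $\gamma:=\lim\gamma_k$. Let $\mu$ be the image of
Lebesgue measure on $[0,1]\times[0,1]^{m-1}$ under
$(t,z)\mapsto(\gamma(t),z)\in\R^{m+1}\subset\R^d$.

Suppose that $t,t'$ lie in one $4$-adic interval of length $4^{-i}$, and that
$4^{-k-1}<|t-t'|\leq4^{-k}$. We claim that
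\begin{equation}\label{chord}
|\gamma(t)-\gamma(t')|=4^k\ell_k\,|t-t'|\,\big(1+O(\vartheta_i^2)\big).
\end{equation}
Later steps do not alter the angle at a corner. So between $t$ and $t'$ the
direction of $\gamma_k$ is within $2\vartheta_i$ of a fixed unit vector $e$, and
that of $\gamma_{k+l}$ is within $(l+2)\vartheta_i$ of $e$. The displacement
$\gamma_{k+l+1}-\gamma_{k+l}$ has components $O(\vartheta_i^2\ell_{k+l})$ along the
current segment and $O(\vartheta_i\ell_{k+l})$ across it. Summing over $l$, we see
that $\gamma-\gamma_k$ has components $O(\vartheta_i^2\ell_k)$ along $e$ and
$O(\vartheta_i\ell_k)$ across $e$. Pythagoras' theorem gives \eqref{chord}.

With $i=0$ and $c_0$ small, \eqref{chord} gives
$|\gamma(t)-\gamma(t')|\geq4^k\ell_k|t-t'|/2\geq|t-t'|/2$. Hence
$F(x,r)/r^m\to0$ uniformly in $x$, and $\mu$ vanishes on sets of finite $\cH^m$
measure.

Now let $N_i\leq n<N_{i+1}$. Call $x=(\gamma(t),z)$ exceptional if $t$ is within
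$2\cdot16^{-i}$ of a multiple of $4^{-i}$, or if $z$ is within $16^{-i}$ of the
boundary of its cube. These points have $\mu$-measure $O(4^{-i})$. Let $x$ be any
other point, and let $r\leq16^{-i}$. Let $F_1(r)$ be the Lebesgue measure of
$\{t':|\gamma(t')-\gamma(t)|\leq r\}$; the estimate \eqref{chord} applies to all
these $t'$. Let $\Lambda$ be the increasing function with $\Lambda(4^{-k})=\ell_k$
which is linear on a log-log scale between these points. Its slope on that scale is
$1+O(\vartheta_i^2)$ on $(0,4^{-i}]$. So \eqref{chord} gives
$F_1(r)=2\Lambda^{-1}(r)(1+O(\vartheta_i^2))$, and for $0<u\leq1$,
$$
F_1(ur)/F_1(r)=u\exp\big(O(\vartheta_i^2(1+\log(1/u)))\big)=u+O(\vartheta_i^2).
$$
Integrating over the other $m-1$ coordinates gives
$F(x,ur)/F(x,r)=u^m+O(\vartheta_i^2)$, uniformly in $u$. Since
$F(x,R(v)-)\leq v\leq F(x,R(v))$, it follows that
$(R(w)/R(v))^m=w/v+O(\vartheta_i^2)$ whenever $w<v$ and $R(v)\leq16^{-i}$. For such
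$v$ we therefore have $A_\alpha(v)=1/(1+\alpha)+O(\vartheta_i^2)$.

The support of $\mu$ can be divided into $O(16^{di})$ sets of diameter at most
$16^{-i}$. Each contains at most $j+1$ sample points with $D_{j+1}>16^{-i}$. So
$D_{j+1}(X_1,\X_n)>16^{-i}$ has probability $O(16^{di}/n)=O(4^{-i})$. By
\eqref{mean},
$$
\E T_{n,\alpha}-\frac1{1+\alpha}=O(\vartheta_i^2+4^{-i})=O(\eps_n+n^{-1/(3d)}),
$$
and Lemma \ref{conc} completes the proof.
\end{proof}

\end{document}
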